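# Counting the Learning Phases of Softmax Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of reconstructing inputs from a classifier has been reported to pass through three phases during training: it stays flat, falls, and rises. We ask how many phases it can have. We use the model in which Schneider and Prabhushankar (2024) analyzed the fall and the rise, but allow arbitrary feature strengths instead of two. For $l$ classes, $m$ samples per class and $n=lm$, the maximal number of phases of a fixed depth is
$$\Theta\Big(1+\min\Big\{\frac{\log^2 m}{\log n},\ \frac{l^2}{\log^2 l}\Big\}\Big).$$
We also obtain the leading constants in a sample-limited and a class-limited regime. With two classes, reconstruction ability that has been lost never returns. With many classes, the reconstruction loss can follow any continuous function of the training loss, up to a small error. The three-phase pattern is therefore forced for binary tasks in this model, and depends on the data otherwise.

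## Introduction

A classifier is trained to predict labels, and what it retains about its inputs is a side effect. Shwartz-Ziv and Tishby (2017) proposed that networks first fit and later compress. Saxe et al. (2019) showed that such behavior depends on saturating nonlinearities.

Schneider and Prabhushankar (2024) made the discussion more concrete by measuring the error of a decoder that reconstructs the input. They observed a plateau, a decrease and an increase, and analyzed the pattern for a softmax classifier on data with weak and strong samples. This leaves open whether the increase is final. Can a classifier relearn what it has forgotten, and how often?

We answer this question for their model, with arbitrary strengths and the optimal affine decoder. First, we determine the maximal number of phases up to constant factors, for all numbers of samples and classes. Second, we give sharp constants. In particular, the total amount that can be relearned is essentially $(K-1)^2$, where $K\sim l/\log l$ measures how much the softmax can amplify a sample. Third, we show that with many classes every continuous curve occurs approximately. All of this happens under full-batch gradient descent on a convex loss, while the training loss decreases and the accuracy stays at 100%.

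We start with the model and the results. We then turn to transfer learning, limitations and related work. All proofs are in the appendix.

## Theoretical analysis

Logarithms are natural. Hidden constants may depend on fixed tolerances such as the depth $\delta$ below, but never on the data.

### Definitions and Assumptions

**Data:** There are $l\ge2$ classes with $m$ samples each, and $n=lm$. The $d$ attributes are split into blocks $A_y$ of size $d/l$, one for each class. Fix *strengths* $v_1\ge\dots\ge v_m>0$. Sample $i$ of class $y$ equals $v_i$ on $A_y$ and $0$ elsewhere. In Schneider and Prabhushankar (2024), half of the strengths are $1$ and half are a constant $k\ge 2$.

**Network and optimization:** The output is $q(x)=\mathrm{softmax}(Wx)$. All weights start at $1/d$. We run full-batch gradient descent with rate $\lambda>0$ on the mean cross-entropy, whose value at iteration $t$ is $L^{(t)}$.

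**Reconstruction:**

**Definition 1 (Reconstruction Loss).** $R^{(t)}$ is the least mean squared error with which an affine function of $q(x)$ predicts an attribute $x_j$ at iteration $t$.

By symmetry, $j$ is irrelevant. As in the original analysis, we decode from probabilities. Decoding from logits would be trivial in this model, since they determine $x$ linearly after one step.

### Analysis

The whole run is described by one number, the gap $f$ between the correct logit and the other logits of a sample of strength one. Define
$$\varphi(z)=\frac{e^z-1}{e^z+l-1},\qquad G(f)=\frac{\big(\sum_i v_i\,\varphi(fv_i)\big)^2}{\sum_i v_i^2\;\sum_i\varphi(fv_i)^2}.$$

**Lemma 2.** The gaps satisfy $0=f^{(0)}<f^{(1)}<\dots\to\infty$, with increments at most $\lambda d v_1/l^2$. Let $R_{\min}=\mathrm{Var}(v)/l^2$. For $t\ge1$,
$$r^{(t)}:=\frac{R^{(t)}-R_{\min}}{R^{(0)}-R_{\min}}=1-G(f^{(t)})\in[0,1].$$

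The normalized loss $r$ starts at $1$, and its first fall occurs in the first step. We count what happens afterwards.

**Definition 3 (Cycles and Relearning).** A *cycle of depth $\delta$* is a triple of iterations $1\le t_1<t_2<t_3$ with
$$r^{(t_2)}\ge\delta+\max\{r^{(t_1)},r^{(t_3)}\}.$$
Cycles are disjoint if their intervals $(t_1,t_3)$ are. The *total relearning* of a run is $\sum_{t\ge1}(r^{(t)}-r^{(t+1)})_+$. We write $N_\delta(m,l)$ and $V(m,l)$ for the suprema of the number of disjoint cycles of depth $\delta$ and of the total relearning. Both range over all learning rates and all datasets with $l$ classes and at most $m$ samples per class.

The three-phase pattern has no cycle, and each cycle adds two phases.

**Theorem 4 (Number of Phases).** Fix $\delta\in(0,1)$. For all $m\ge1$ and $l\ge2$, both $1+N_\delta(m,l)$ and $1+V(m,l)$ are
$$\Theta\Big(1+\min\Big\{\frac{\log^2 m}{\log n},\ \frac{l^2}{\log^2 l}\Big\}\Big).$$
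For $m\le l^4$, this order is attained with all strengths in $[1,4/3]$.

If $m\ge l$, the first term in the minimum is $\Theta(\log n)$.

For the constants, define the *amplification* $\psi(z)=l\varphi(z)/z$ and $K=\sup_{z>0}\psi(z)$. The amplification compares the softmax with its linearization at zero. We have $K=1$ for $l=2$, $K>1$ for $l\ge3$, and $K\sim l/\log l$.

**Theorem 5 (Sharp Constants).**

(a) For every $l\ge2$,
$$(K-1)^2\le\sup_m V(m,l)\le(K-1)^2+\tfrac12\log K.$$
In particular, for $l=2$ the loss never decreases after the first step.

(b) For fixed $\delta\in(0,1)$ and $l\to\infty$,
$$\sup_m N_\delta(m,l)\sim\Big(\frac1\delta-1-\log\frac1\delta\Big)\frac{l^2}{\log^2l}.$$

(c) If $\log l=o(\log m)$ and $\log m=o(l^2/\log^2l)$, then for fixed $\delta\in(0,1)$,
$$V(m,l)\sim\frac{\log n}{4},\qquad N_\delta(m,l)\sim\frac{\log n}{4\,\mathrm{artanh}\,\delta}.$$

Evaluating (a), the largest total relearning lies between $1.42$ and $1.82$ for ten classes. For a hundred classes it lies between $153$ and $156$.

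**Theorem 6 (Arbitrary Curves).** Let $\rho:[0,1]\to[0,1]$ be continuous and $0<\varepsilon<1/2$. For all large $l$ there is a dataset with $m\le2l^2$ and strengths in $[1,4/\varepsilon]$ such that, for every learning rate,
$$\big|r^{(t)}-\rho(L^{(t)}/\log l)\big|\le\varepsilon\quad\text{whenever}\quad\varepsilon\le L^{(t)}/\log l\le1-\varepsilon.$$

**Where cycles come from:** Take a bulk of weak samples and a small group of strong ones. The group becomes confident first. Its large outputs force the decoder to lower its slope, which spoils the reconstruction of the bulk. The group then saturates, the bulk catches up, and the loss falls again.

Repeating this uses two resources. Each group needs a share of about $1/K^2$ of the *energy* $\sum_iv_i^2$, which allows about $K^2$ groups. Each group must also enlarge the set of saturated samples by a constant factor, which allows about $\log m$ groups. When $\log m\ll\log l$, all samples that can compete have nearly equal strengths, and this costs a further factor $\log m/\log l$. Our upper bounds show that no dataset does better.

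## Implications for Transfer Learning

Up to scaling, $R^{(t)}$ is the expected error of an affine probe on the frozen outputs for a downstream target $a\cdot x$ with isotropic random $a$. For two classes, Theorem 5(a) says that after the first step a later checkpoint is never better for this purpose. For many classes, an observed rise gives no such guarantee. By Theorem 6, among checkpoints in the stated range of training losses, the good ones can be placed anywhere.

Even the original two-strength data has a cycle. There, $G(f)=1$ exactly when $\psi(f)=\psi(kf)$. For $l\ge3$ the function $\psi$ first increases and then decreases (Lemma 7), so this equation has exactly one solution $f>0$. Hence the curve $1-G$ starts at $0$, rises, *returns to $0$*, and rises again. The stage-wise estimates of Schneider and Prabhushankar (2024) miss this return. Their conclusion about the first fall and the final rise is unaffected.

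## Discussion

Depth plays no role as long as the classes are treated symmetrically. A ReLU network without biases is positively homogeneous. Suppose it maps each sample of strength one to logits in which the correct class exceeds all others by a common gap $f>0$. Then its normalized reconstruction loss is again $1-G(f)$. Since the cross-entropy strictly decreases in $f$, our upper bounds cover every run of such a network that keeps this symmetry and decreases the training loss.

Our results are worst-case statements within one model, and we report no experiments. They concern affine decoders, equal strength distributions across classes, and symmetric initialization. We have not removed the term $\frac12\log K$ in Theorem 5(a), nor determined leading constants outside the regimes of Theorem 5.

## Related Work

The model, the decoder-based view of phases, and the effect of strong samples running ahead of weak ones are due to Schneider and Prabhushankar (2024). They derive one fall and one rise for two strengths, using an approximate decoder. Spiridonov, Rahmansetayesh, and Baldi (2026) measure recoverability with affine and nonlinear decoders across layers of trained networks. We know of no earlier bound on the number of phases of the reconstruction loss.

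The idea of designing a learning curve through the data comes from Chen et al. (2021). They prescribe the ascents and descents of the test risk of linear regression as features are added. In training time, double descent of the test error was observed by Nakkiran et al. (2020). Heckel and Yilmaz (2021) and Pezeshki et al. (2022) explain it by components learned on different time scales, and our constructions use that idea too. Gusev, Golikov, and Yarotsky (2026) prove a rise, collapse and recovery of training accuracy in factorized linear networks, and bound the drop for a single layer. These works study other quantities. Here the constructions come with matching upper bounds in the numbers of samples and classes.

## Conclusions

In this model, the numbers of samples and classes determine how often a classifier can forget and relearn its inputs. Two classes allow no relearning. Many classes and at least as many samples per class allow about $\log n$ cycles, up to a ceiling of order $l^2/\log^2l$.

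## Appendix

We use two classical inequalities (Hardy, Littlewood, and Pólya 1952).

- *Chebyshev:* $\mathbb E[XY]\ge\mathbb EX\,\mathbb EY$ if $X$ and $Y$ are nonincreasing functions of the same variable.
- *Hardy:* $\sum_{k\ge1}\big((a_1+\dots+a_k)/k\big)^2\le4\sum_k a_k^2$.

### Reduction to the logit gap

*Proof of Lemma 2.* By symmetry and induction, $W_{y,j}$ takes one value $a$ for $j\in A_y$ and one value $b$ otherwise. Put $f=(d/l)(a-b)$ and $p_i=\varphi(fv_i)$. Sample $i$ of class $y$ has output
$$q=\tfrac1l\mathbf 1+p_i\big(e_y-\tfrac1l\mathbf 1\big).$$
Subtracting the gradient updates of $a$ and $b$ gives
$$f^{(t+1)}-f^{(t)}=\frac{\lambda d}{l^2m}\sum_iv_i(1-p_i).$$
The right side is positive and continuous in $f$. This proves the claims on the gaps.

Let $\langle\cdot\rangle$ denote the mean over $i$, and let $\Pi=I-\mathbf 1\mathbf 1^\top/l$. The covariance of $q$ is $\langle p^2\rangle\Pi/l$. Its covariance with $x_j$, for $j\in A_y$, is $\langle vp\rangle\Pi e_y/l$. Least squares therefore gives
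$$R^{(t)}=R^{(0)}-\frac{l-1}{l^2}\langle v^2\rangle\,G(f^{(t)}),\qquad R^{(0)}=\mathrm{Var}(x_j)=R_{\min}+\frac{l-1}{l^2}\langle v^2\rangle.\qquad\blacksquare$$

Every run samples the continuous curve $1-G(f)$ in increasing order of $f$, and does so arbitrarily finely as $\lambda\to0$. Upper bounds for the curve thus hold for all runs. Conversely, finitely many disjoint cycles of the curve with depths greater than $\delta$ yield cycles of depth $\delta$ for small $\lambda$. From now on we study the curve.

### The amplification function

Put $z_0=\log(l-1)$ and $\eta(z)=z\varphi'(z)/\varphi(z)$. Direct computation gives
$$\varphi'(z)=\frac{l}{4(l-1)\cosh^2((z-z_0)/2)},\qquad\eta(z)=\frac{z}{1-e^{-z}}-\frac{ze^z}{e^z+l-1}.\tag{1}$$

**Lemma 7.** There is $z_*\ge z_0$ such that $\psi$ strictly increases from $1$ to $K$ on $(0,z_*)$ and strictly decreases to $0$ afterwards. For $l=2$, $z_*=0$. We have $\eta\ge1$ on $(0,z_*)$, and $\eta$ decreases from $1$ on $(z_*,\infty)$. Moreover,
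$$\psi(z)\le\min\{(e^z-1)/z,\ l/z\},\qquad K\sim l/\log l,\qquad\sup\eta=O(\log l).$$

*Proof.* The function $z\varphi'-\varphi$ starts at $0$, tends to $-1$, and has derivative $z\varphi''$. By (1), this derivative is positive before $z_0$ and negative after it. This gives $z_*$, with $z_*>z_0$ for $l\ge3$, and the signs of $\psi'$ and $\eta-1$.

For $l=2$, $\eta=z/\sinh z$ is decreasing. For $l\ge3$, the function
$$z\eta'/\eta=1-\eta-z\tanh((z-z_0)/2)$$
is negative at $z_*$. At any later zero we would have $\eta'=0$, so its derivative there would be negative. Hence it stays negative.

The bound on $\psi$ is immediate. Splitting at $z=\log l$, it gives $K\le l/\log l$. Evaluating $\psi$ at $\log l+\log\log l$ gives the matching lower bound. Finally, $\eta(z)\le1+z$ by (1), and $z_*\le l/K$. $\blacksquare$

Let $\tau=\log f$, and let a dot denote $d/d\tau$. Put $z_i=fv_i$, and let $\mathbb E$ average over samples with the energy weights $\nu_i=v_i^2/\sum_jv_j^2$. Define
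$$\alpha=\mathbb E\psi/\mathbb E\psi^2,\qquad g(z)=\alpha\psi(z).$$
Then $G=(\mathbb E\psi)^2/\mathbb E\psi^2=\mathbb Eg=\mathbb Eg^2$. Since $\dot\psi=\psi(\eta-1)$ and $\mathbb E[g(1-g)]=0$,
$$\dot G=2\alpha\,\mathbb E[(1-\alpha\psi)\dot\psi]=2\,\mathbb E[g(1-g)(\eta-c)]\quad\text{for every constant }c.\tag{2}$$
The total relearning is at most $\int\dot G_+\,d\tau$. Every cycle of depth $\delta$ contains a *recovery*, an interval over which $G$ increases by exactly $\delta$.

### Upper bounds in the number of classes

**Lemma 8.** If $\alpha\ge1$, then $\dot G\le0$. Moreover, $\int\dot G_+\,d\tau\le(K-1)^2+\frac12\log K$.

*Proof.* Let $\alpha\ge1$. By Lemma 7 there is $\bar z\ge z_*$ with $g\ge1$ before $\bar z$ and $g\le1$ after it. Also $\eta\ge\eta(\bar z)$ before $\bar z$ and $\eta\le\eta(\bar z)$ after it. With $c=\eta(\bar z)$, every term of the last expression in (2) is nonpositive.

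Let $\alpha<1$. Where $\dot\psi>0$, use $2\alpha(1-\alpha\psi)\le1/(2\psi)$. Where $\dot\psi<0$, use $\alpha(\alpha\psi-1)\le(\psi-1)_+$. Then (2) gives
$$\dot G\le\tfrac12\mathbb E[\dot\psi_+/\psi]+\mathbb E[2(\psi-1)_+(-\dot\psi)_+].$$
For each sample, $\psi$ rises once from $1$ to $K$ and then falls once. The two terms therefore integrate to $\frac12\log K$ and $(K-1)^2$. $\blacksquare$

**Lemma 9.** As $l\to\infty$, the number of disjoint recoveries is at most $\big(\frac1\delta-1-\log\frac1\delta+o(1)\big)K^2$, uniformly in the data.

*Proof.* Fix $0<\varepsilon<\delta/6$ and take $l$ with $z_0>1$. Let $\mu(\tau)=\sum_{z_i\le1}\nu_i$, which is nonincreasing. By Lemma 7, $\mathbb E\psi\ge\mu$ and
$$\int(\mathbb E\psi-\mu)\,d\tau=\int_0^\infty\big(\psi(z)-\mathbf 1_{z\le1}\big)\frac{dz}z\le1+l.$$
Call $\tau$ *bad* if $\mathbb E\psi>\mu+\varepsilon$. Bad times have measure at most $(1+l)/\varepsilon$. Taking $c=0$ in (2) shows that always $\dot G\le\frac12\sup\eta$. Set
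$$\xi=\tfrac12\mathbb E[\dot\psi_+/\psi]+\tfrac12(\sup\eta)\mathbf 1_{\rm bad},\qquad B=\mathbb E[2\psi(-\dot\psi)_+].$$
Then $\int\xi=O(l\log l/\varepsilon)=o(K^2)$, and (2) gives $\dot G\le\xi+\alpha^2B$. Here $\alpha=G/\mathbb E\psi\le G/\mu$. If $\dot G>0$ at a time that is not bad, then $\alpha<1$ by Lemma 8, so $G<\mu+\varepsilon$. Thus
$$\dot G\le\xi\ \text{ if }G>\mu+\varepsilon,\qquad\dot G\le\xi+(G/\mu)^2B\ \text{ if }\mu>0.\tag{3}$$

Discard the recoveries on which $\int\xi>\varepsilon$ or $\mu$ drops by more than $\varepsilon$. There are $o(K^2)$ of them. On a remaining recovery, $\mu\in[a,a+\varepsilon]$ for some $a$, and $G$ goes from $G_0$ to $G_0+\delta$. By (3), $G$ gains at most $\varepsilon$ while it is above $a+2\varepsilon$. Hence $G_0+\delta\le a+3\varepsilon$, and in particular $a\ge\delta/2$.

Let $Y=G+(a+4\varepsilon-G_0-\delta)$, so that $Y\ge G+\varepsilon$. By (3), $\dot Y/Y^2\le B/a^2+\xi/\varepsilon^2$. Integrating over the recovery gives
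$$\frac{\delta}{(a+4\varepsilon-\delta)(a+4\varepsilon)}\le\int\Big(\frac B{a^2}+\frac\xi{\varepsilon^2}\Big)d\tau.$$
With the nondecreasing function $\chi(x)=(1/\delta-1/x)_+$, this implies
$$1\le(1+O(\varepsilon))\int\chi(\mu+4\varepsilon)B\,d\tau+O(\varepsilon^{-2})\int\xi\,d\tau.$$

Now sum over the remaining recoveries. Sample $i$ contributes $\nu_iK^2$ to the integral of $B$ over all times. It does so only while $z_i>z_*>1$, and then $\mu\le\sum_{j>i}\nu_j$. Therefore
$$\int\chi(\mu+4\varepsilon)B\,d\tau\le K^2\sum_i\nu_i\,\chi\Big(4\varepsilon+\sum_{j>i}\nu_j\Big)\le K^2\int_0^1\chi(x+4\varepsilon)\,dx.$$
Let $l\to\infty$ and then $\varepsilon\to0$. The claim follows from $\int_0^1\chi=\frac1\delta-1-\log\frac1\delta$. $\blacksquare$

### Upper bounds in the number of samples

Let $l\ge3$. Rescale $v$ and $f$ so that $\sum_iv_i^2=1$, and put
$$p_i=\varphi(z_i),\qquad S=\sum_iv_ip_i,\qquad T=\sum_ip_i^2,\qquad s=S/T.$$
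Then $G=S^2/T$ and $g(z_i)=sp_i/v_i$. Both $S$ and $T$ increase, and $S^2\le T\le m$. Since $\varphi(z_0)\ge1/4$,
$$z_i\ge z_0\quad\Longrightarrow\quad p_i\ge1/4\ \text{ and }\ T\ge i/16.\tag{4}$$
Let $\tau_0$ be the time at which $z_1=z_0$.

**Lemma 10.** $\int_{-\infty}^{\tau_0}\dot G_+\,d\tau\le2\log2$.

*Proof.* Write $\eta=\eta_a-\eta_b$ for the two terms in (1), both of which are increasing. Before $\tau_0$, all $z_i$ lie where $g$ increases. Since $\mathbb E[g(1-g)]=0$ and $1-g$ changes sign only from $+$ to $-$, we get $\mathbb E[g(1-g)\eta_a]\le0$. By (2),
$$\dot G\le2\mathbb E[g^2\eta_b]\le2\eta_b(z_1).$$
This integrates to $2\int_0^{z_0}e^z/(e^z+l-1)\,dz\le2\log2$. $\blacksquare$

**Lemma 11.** There are a nondecreasing function $\sigma$ with total increase at most $\log(64m)$, and a function $\xi\ge0$ with $\int\xi\le13\sqrt{1+\log m}$, such that almost everywhere
$$\dot G\le G(1-G)\,\dot\sigma+\xi.$$

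*Proof.* We have $\mathbb E[g\eta]=G\dot S/S$ and $g\eta=\alpha l\varphi'$. So (2) reads
$$\dot G=2G\,\frac{\dot S}S\Big(1-\frac{\mathbb E[g\varphi']}{\mathbb E\varphi'}\Big).$$
Define $\tilde g(z)=g(z_0-|z-z_0|)$ for $z<2z_0$, and $\tilde g(z)=0$ otherwise.

We claim that $\tilde g\le g$. Only $z_0<z<2z_0$ needs an argument. Put $z'=2z_0-z$. By (1), $\varphi'$ is at most $\varphi'(z')$ on $[0,z']$ and at least $\varphi'(z')$ on $[z',z]$. As $\psi(z)$ is the mean of $l\varphi'$ over $[0,z]$, we get $\psi(z)\ge\psi(z')$.

Both $\tilde g$ and $\varphi'$ are nonincreasing in $|z-z_0|$. Chebyshev's inequality gives
$$\frac{\mathbb E[g\varphi']}{\mathbb E\varphi'}\ge\mathbb E\tilde g\ge\mathbb E[g\mathbf 1_{z\le z_0}]\ge G-\frac GS\sum_{z_i>z_0}v_i.$$
Consequently,
$$\dot G\le2G(1-G)\frac{\dot S}S+2\sum_{z_i>z_0}v_i\frac{G^2}{S^2}\dot S.\tag{5}$$
While $z_i>z_0$, (4) gives $G^2/S^2\le\min\{(16S/i)^2,S^{-2}\}$. The integral of this bound over $S>0$ is $16/(3\sqrt i)$. So the last term of (5) integrates to at most
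$$\tfrac{32}3\sum_iv_i/\sqrt i\le\tfrac{32}3\sqrt{1+\log m}.$$

Take $\sigma=\log\max\{S^2,1/64\}$. It accounts for the first term of (5) when $S>1/8$. After $\tau_0$ we have $G\le16S^2$, so the times with $S\le1/8$ contribute at most $1/4$ to the integral of that term. We put this contribution, the last term of (5), and the increase before $\tau_0$ (Lemma 10) into $\xi$. $\blacksquare$

**Lemma 12.** If $m\ge2$ and $m^2\le l-1$, then $\int\dot G_+\,d\tau=O(1+\log^2m/\log l)$.

*Proof.* By Lemma 10 and $0\le G\le1$, it suffices to bound the total *decrease* of $G$ after $\tau_0$. Put $\beta=(\log m)/z_0\le1/2$ and $\theta=z_0/f$. After $\tau_0$ we have $\theta\le1$, $T\ge1/16$ and $s\le4$. Differentiating $S^2/T$ gives
$$-\dot G=2s\sum_i\dot p_i(sp_i-v_i),\qquad\dot p_i=z_i(1-p_i)\Big(p_i+\frac{1-p_i}l\Big).$$

*Step 1: replace $\dot p_i$ by $u_i=z_0p_i(1-p_i)$ and $v_i$ by $\theta$.* Call a sample *active* if $|z_i-z_0|\le\log m$. An active sample has $v_i/\theta=z_i/z_0\in[1-\beta,1+\beta]$. It also has $lp_i\ge\sqrt{l-1}/4$, so $1/(lp_i)=O(\beta)$. Hence $\theta=(1+O(\beta))v_i$ and $u_i=(1+O(\beta))\dot p_i$.

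Let $\omega$ be the sum of $\dot p_i+u_i$ over inactive samples, and let $Z=z_0-\log m\ge z_0/2$. Before a sample becomes active, $\int\dot p_i\,d\tau\le\varphi(Z)\le1/m$ and
$$\int u_i\,d\tau\le\frac{z_0}l\int_0^Z\frac{e^z-1}z\,dz\le\frac{2z_0e^Z}{lZ}\le\frac4m.$$
After it has been active, $u_i\le\dot p_i$ and $\int\dot p_i\,d\tau\le1-\varphi(z_0+\log m)\le2/m$. Thus $\int\omega=O(1)$, and
$$-\dot G\le2s\sum_iu_i(sp_i-\theta)+O(\beta)\,G\Big(\frac{\dot T}T+\frac{\dot S}S\Big)+O(\omega).\tag{6}$$
Since $G\le\min\{1,16S^2\}$, the middle term integrates to $O(\beta\log m)$.

*Step 2: bound the main term.* Let $P_k=\sum_ip_i^k$, so that $P_2=T$, and let $D=\sum_i(v_i-\theta)_+$. Then $s\le(\theta P_1+D)/P_2$. By Cauchy–Schwarz, $P_2^2\le P_1P_3$. Therefore
$$\sum_iu_i(sp_i-\theta)=z_0\big[s(P_2-P_3)-\theta(P_1-P_2)\big]\le\frac DT\sum_ip_iu_i=\frac DT\,O(\dot T+\omega).$$
By (4), $D\le4S$, so $sD/T\le64$. It remains to prove that
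$$\int SD\,\frac{dT}{T^2}=O(1+\beta\log m).\tag{7}$$

*Step 3: apply Hardy's inequality.* Split $[\tau_0,\infty)$ into blocks of length $\beta$. In block $b$, call a sample *old* if $z_i\ge z_0$ at its start, and let $F_b$ be the sum of the old strengths. Let $\kappa_b$ be the sum of $v_i^2$ over the other samples that reach $Z$ by the end of the block. Moving from $Z$ to $z_0$ takes time at most $2\beta$, so $\sum_b\kappa_b\le3$.

A sample that is not old has $z_i\le z_0e^\beta$ throughout the block. By (4), it satisfies $(v_i-\theta)_+\le4\beta v_ip_i$. Samples below $Z$ have $p_i\le1/m$. Within block $b$ we thus have
$$D\le F_b+4\beta S,\qquad S\le F_b+\sqrt{\kappa_bT}+1.$$
The term $4\beta S$ contributes $4\beta\int G\,dT/T=O(\beta\log m)$ to (7). If $T$ runs from $T_b$ to $T_{b+1}$ in block $b$, then
$$\int_b\sqrt{\kappa_bT}\,F_b\frac{dT}{T^2}=2\sqrt{\kappa_b}\,F_b\big(T_b^{-1/2}-T_{b+1}^{-1/2}\big)\le\kappa_b+\int_bF_b^2\frac{dT}{T^2}.$$
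Also $F_b\le1+F_b^2$ and $\int dT/T^2\le16$. So the rest of (7) is $O\big(1+\sum_b\int_bF_b^2\,dT/T^2\big)$.

By (4), $F_b\le v_1+\dots+v_{\lfloor16T\rfloor}$, where $v_i=0$ for $i>m$. Hardy's inequality now gives
$$\sum_b\int_bF_b^2\frac{dT}{T^2}\le16\sum_{k\ge1}\frac{(v_1+\dots+v_k)^2}{k(k+1)}\le64.\qquad\blacksquare$$

### Datasets with many cycles

Write $\Lambda=\log l$. We describe the strengths of one class, and $v_j$ now denotes the strength of a group of $m_j$ samples.

**Lemma 13.** Suppose there are $M$ *bulk* samples of strength $1$, and further groups with $\sum_jm_jv_j^2\le\epsilon M$. Then for all $f>0$,
$$\Big|1-G(f)-\frac{H(f)}{1+H(f)}\Big|\le\sqrt\epsilon,\qquad\text{where}\quad H(f)=\frac{\sum_jm_j\varphi(fv_j)^2}{M\varphi(f)^2}.$$

*Proof.* Let $v$ be the vector of all strengths and $p=\varphi(fv)$, entrywise. Then $G$ is the squared cosine of the angle between $p$ and $v$. Likewise, $1/(1+H)$ is the squared cosine of the angle between $p$ and the indicator vector of the bulk. The angle between that indicator and $v$ is at most $\sqrt\epsilon$, and $\cos^2$ is $1$-Lipschitz. $\blacksquare$

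**Lemma 14.** For $m\le l$, we have $N_\delta(m,l)\ge\Omega(\log^2m/\Lambda)-O(1)$, using only strengths in $[1,4/3]$.

*Proof.* The claim is trivial for bounded $m$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $l\ge m$. Let $h,\Delta\ge1$ be constants, $\beta=(\log m)/(4\Lambda)\le1/4$ and $M=\lfloor m/2\rfloor$. Place points $f_j$ with spacing $\Delta/\beta$ in $[(1-\beta)\Lambda,(1-\beta/2)\Lambda]$, and set
$$v_j=\Lambda/f_j\in[1+\beta/2,\,4/3],\qquad m_j=\lceil hMe^{2f_j}/l^2\rceil.$$
The numbers $e^{2f_j}/l^2$ grow geometrically within $[m^{-1/2},m^{-1/4}]$. So rounding is negligible and $\sum_jm_jv_j^2=o(M)$. In particular, there are at most $m$ samples. On this range of $f$ we have $\varphi(f)=(1+o(1))e^f/l$, and hence
$$H(f)=(1+o(1))\,h\sum_je^{2(f_j-f)}\varphi(fv_j)^2.$$

Since $\varphi(\Lambda)\to1/2$, we get $H(f_j)\ge h/4-o(1)$. On the other hand, $\varphi(fv_j)\le\min\{1,e^{v_j(f-f_j)}\}$, so the $j$th summand is at most $e^{-\beta|f-f_j|}$. Midway between consecutive points,
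$$H\le\frac{2he^{-\Delta/2}}{1-e^{-\Delta}}+o(1).$$
Choose first $h$ and then $\Delta$ large in terms of $\delta$. By Lemma 13, each interior point $f_j$ and its two neighboring midpoints form a cycle of depth greater than $\delta$. There are at least $\beta^2\Lambda/(2\Delta)-2$ such points. $\blacksquare$

**Lemma 15.** Fix $h>(1+\delta)/(1-\delta)$. There is $c>0$ such that for all large $l$ and all $m\ge l^4$,
$$N_\delta(m,l)\ge\min\Big\{\frac{\log(m/(2l^3))}{2\log h},\ \frac{c\,l^2}{\Lambda^2}\Big\}-2.$$

*Proof.* Let $J$ be the integer part of the minimum, and $M=\lceil l^3h^{2J}\rceil$. For $1\le j\le J$, set
$$f_j=h^{j-J}/\Lambda,\qquad v_j=\Lambda/f_j,\qquad X_j=Mf_j^2/l^2.$$
Take $m_1=\lceil hX_1\rceil$ and $m_j=\lceil(h-1/h)X_j\rceil$ for $j\ge2$. Since $X_j\ge l/\Lambda^2$, we have, uniformly as $l\to\infty$,
$$m_1+\dots+m_j=(1+o(1))hX_j=o(M).$$
So there are at most $m$ samples. Each group has $\epsilon_j:=m_jv_j^2/M\le2h\Lambda^2/l^2$, whence $\sum_j\epsilon_j\le2hc$. For $f\le2/\Lambda$, we have $M\varphi(f)^2=(1+o(1))X_j(f/f_j)^2$.

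Fix a small $\gamma>0$ with $(1+\gamma)/(1-\gamma)<h$. At $f=(1+\gamma)f_j$, all groups $i\le j$ have $\varphi(fv_i)=1-o(1)$. Hence
$$H\ge h/(1+\gamma)^2-o(1).$$

At $f=(1-\gamma)f_j$, the groups $i<j$ contribute at most $h^{-1}(1-\gamma)^{-2}+o(1)$ to $H$. A group $i\ge j$ has $z_i=(1-\gamma)\Lambda h^{j-i}$ and contributes $\epsilon_i\psi(z_i)^2/\psi(f)^2\le\epsilon_ie^{2z_i}$. Only $O(\log\Lambda)$ of these groups have $z_i>1$, and each of those contributes $O(\Lambda^2l^{-2\gamma})$. The others contribute at most $2e^2hc$ in total. Hence
$$H\le h^{-1}(1-\gamma)^{-2}+2e^2hc+o(1).$$

Now $h/(1+h)-1/(1+h)>\delta$. For small $\gamma$ and $c$, Lemma 13 shows that $(1-\gamma)f_j$, $(1+\gamma)f_j$, $(1-\gamma)f_{j+1}$ form a cycle of depth greater than $\delta$ for each $j<J$. $\blacksquare$

**Lemma 16.** Let $l\ge3$, let $\nu_1,\dots,\nu_{J+1}>0$ sum to $1$, and put $\mu_j=\sum_{i>j}\nu_i$. There are datasets with $J$ disjoint cycles whose depths are arbitrarily close to
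$$D_j=\frac{\mu_j\nu_j(K-1)^2}{\mu_j+\nu_jK^2},\qquad j=1,\dots,J.$$

*Proof.* Take $v_j=\Delta^{-j}$ and $m_j=\lceil\nu_j\Delta^{2j}\rceil$, and let $\Delta\to\infty$. The energy of group $j$ tends to $\nu_j$. At $f=z\Delta^j$, the amplification tends to $0$ for earlier groups and to $1$ for later ones. Thus
$$G(z\Delta^j)\to\frac{(\mu_j+\nu_j\psi(z))^2}{\mu_j+\nu_j\psi(z)^2}=\mu_j+\nu_j-\frac{\mu_j\nu_j(\psi(z)-1)^2}{\mu_j+\nu_j\psi(z)^2}.$$
For the $j$th cycle, use a small $z$, then $z=z_*$, and then the $z>z_*$ with $\psi(z)=1$. $\blacksquare$

### Proofs of the main theorems

*Proof of Theorem 4.* Since $\delta N_\delta\le V$, it suffices to bound $V$ from above and $N_\delta$ from below.

Lemmas 7 and 8 give $V=O(l^2/\Lambda^2)$, and $V=0$ for $l=2$. For $m=1$, $G$ is constant. Otherwise, if $m^2\le l-1$, Lemma 12 gives $V=O(1+\log^2m/\log n)$. If $m^2\ge l$, then $\log n\le3\log m$ and Lemma 11 gives the same bound.

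For the lower bound with $m\le l^4$, apply Lemma 14 with $\min\{m,l\}\ge m^{1/4}$ samples per class. For $m>l^4$ and large $l$, apply Lemma 15. For bounded $l$, the lower bound is trivial. $\blacksquare$

*Proof of Theorem 5.* (a) The upper bound is Lemma 8. For $l\ge3$, equal weights in Lemma 16 give
$$\sum_jD_j=\frac{(K-1)^2}{J+1}\sum_{i=1}^J\frac i{i+K^2}\to(K-1)^2\quad\text{as }J\to\infty.$$

(b) The upper bound is Lemma 9. For the lower bound, fix $\delta<\delta'<\delta''<1$ and let $U(\mu)=(1/\delta'-1/\mu)^{-1}$. Start from $\mu_0=1$. As long as $\mu_{j-1}\ge\delta''$, set $\nu_j=U(\mu_{j-1})/K^2$ and $\mu_j=\mu_{j-1}-\nu_j$. Give the remaining weight to a last group.

The function $U$ is continuous and positive on $[\delta'',1]$, and $\mu U/(\mu+U)=\delta'$. As $l\to\infty$, we therefore have $D_j\to\delta'$ uniformly. The number of steps is
$$(1+o(1))K^2\int_{\delta''}^1\Big(\frac1{\delta'}-\frac1\mu\Big)d\mu.$$
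Apply Lemma 16 and let $\delta',\delta''\downarrow\delta$.

(c) In this regime $l\to\infty$ and $\log m\sim\log n$. Lemma 11 gives $V\le\frac14\log m+O(\sqrt{\log m})$.

For cycles, multiply the inequality of Lemma 11 by
$$w(G)=\min\Big\{\frac1{G(1-G)},\ \frac4{1-\delta^2}\Big\}.$$
This gives $\int w(G)\dot G_+\,d\tau\le\log m+O(\sqrt{\log m})$. The function $w$ is nondecreasing in $|G-\frac12|$, so each recovery contributes at least
$$\int_{(1-\delta)/2}^{(1+\delta)/2}\frac{dG}{G(1-G)}=4\,\mathrm{artanh}\,\delta.$$
This proves the upper bound on $N_\delta$. Lemma 15 with $h\downarrow(1+\delta)/(1-\delta)$ matches it. Finally, $V\ge\delta N_\delta$ with $\delta\downarrow0$ gives the lower bound on $V$. $\blacksquare$

*Proof of Theorem 6.* Clip $\rho$ to $[\varepsilon/2,1-\varepsilon/2]$, which changes it by at most $\varepsilon/2$. Define
$$H_*(\theta)=\frac{\rho(1-\theta)}{1-\rho(1-\theta)},\qquad k_v(x)=\frac{e^{-2x}}{(1+e^{-vx})^2},\qquad I(v)=\int_{\mathbb R}k_v(x)\,dx.$$
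For $v\in[1+\varepsilon/4,4/\varepsilon]$ we have $k_v(x)\le e^{-\varepsilon|x|/2}$. So $I$ is finite, positive and continuous there.

Take $M=l^2$ bulk samples. Place points $f_j$ with spacing $1/\Lambda$ in $[\varepsilon\Lambda/4,(1-\varepsilon/4)\Lambda]$, and set
$$v_j=\Lambda/f_j,\qquad m_j=\Big\lceil\frac{e^{2f_j}H_*(f_j/\Lambda)}{\Lambda\,I(v_j)}\Big\rceil.$$
All $m_j$ tend to infinity, and $\sum_jm_jv_j^2=O(\Lambda l^{2-\varepsilon/2})=o(M)$.

Let $f/\Lambda\in[\varepsilon/2,1-\varepsilon/2]$. Uniformly in $f$ and $j$,
$$\varphi(f)=(1+o(1))\frac{e^f}l,\qquad\varphi(fv_j)=\frac{1+o(1)}{1+e^{-v_j(f-f_j)}}.$$
Hence
$$H(f)=(1+o(1))\,\frac1\Lambda\sum_j\frac{H_*(f_j/\Lambda)}{I(v_j)}\,k_{v_j}(f-f_j).$$
By the exponential bound on $k_v$, the terms with $|f-f_j|>C$ contribute $O(e^{-\varepsilon C/2})$. For fixed $C$, the remaining terms have $f_j/\Lambda=f/\Lambda+o(1)$ and $v_j=\Lambda/f+o(1)$, and they form a Riemann sum with mesh $1/\Lambda$. Letting $l\to\infty$ and then $C\to\infty$ gives $H(f)=H_*(f/\Lambda)+o(1)$ uniformly. By Lemma 13,
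$$1-G(f)=\rho(1-f/\Lambda)+o(1).$$

A bulk sample has cross-entropy $\log(1+(l-1)e^{-f})$, which is within $\log2$ of $(\Lambda-f)_+$. The other samples form a fraction $o(1)$ of the data and have cross-entropy at most $\Lambda$. Therefore $L/\Lambda=(1-f/\Lambda)_++o(1)$ uniformly in $f\ge0$. For large $l$, the condition $L/\Lambda\in[\varepsilon,1-\varepsilon]$ thus places $f$ in the range above. Uniform continuity of $\rho$ completes the proof. $\blacksquare$
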